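\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\blambda}{{\boldsymbol\lambda}}
\newcommand{\bomega}{{\boldsymbol\omega}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\transpose}{^{\mathsf T}}
\newcommand{\Prune}{\texttt{Prune}}
\newcommand{\Max}{\texttt{Max}}
\newcommand{\Sweep}{\texttt{SpectralSweep}}

\title{Best Arm Identification in Spectral Bandits\\ on Every Graph and at Every Risk}
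\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider best-arm identification when the mean rewards have energy at most $R$ on a known weighted graph. The characteristic time $T_R^*(\bmu)$ describes this problem as the risk $\delta$ vanishes, but at a fixed risk it can be too small by a factor proportional to the number of arms. We show that doubling the smoothness parameter is exactly what repairs it. For each $\eta>0$, an efficient strategy uses $O_\eta\big(T^*_{(2+\eta)R}(\bmu)(\log\frac1\delta+\log\log\frac1{\Dm})\big)$ samples in expectation, with a constant that depends neither on the graph nor on its size. The factor $2$ cannot be lowered, and the iterated logarithm must multiply the whole complexity. The analysis identifies how the graph enters the problem: the usual sum of inverse squared gaps is restricted to a set of arms that is separated in effective resistance. The same geometry gives the minimax simple and cumulative regret of spectral bandits on every graph, up to universal constants.
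\end{abstract}

\section{Introduction}

This paper is about finding the maximum of a smooth signal on a graph from noisy evaluations. The arms $[K]\triangleq\{1,\dots,K\}$ are the vertices of a known graph $G$ with weights $w_{a,b}\ge0$ and Laplacian $\cL$. Pulling arm $a$ returns an independent $\mathcal N(\mu_a,1)$ variable. The learner knows a parameter $R>0$ such that the signal $\bmu$ lies in
\[
\cM_R\triangleq\{\blambda\in\mathbb R^K: S_G(\blambda)\le R\},\qquad
S_G(\blambda)\triangleq\blambda\transpose\cL\blambda=\sum_{a<b}w_{a,b}(\lambda_a-\lambda_b)^2 .
\]
A strategy pulls arms sequentially, stops at a time $\tau$ and recommends an arm. It is \emph{$\delta$-correct} if, for every $\bmu\in\cM_R$ with a unique best arm, it stops almost surely and recommends that arm with probability at least $1-\delta$. Its sample complexity is $\E_\bmu[\tau]$.

Koc\'ak and Garivier \cite{KG20,KG21} introduced this problem, building on the unconstrained theory of \cite{GK16}. They studied the characteristic time $T_R^*(\bmu)$, the value of a max-min problem that governs the sample complexity when the graph is fixed and $\delta\to0$. A similarity graph, however, is most needed when the risk is moderate and the arms are too many to be pulled even once. In this regime, asymptotic bounds can be misleading because the optimal allocation has to be learned \cite{SJR17}, and the finite-time guarantees of asymptotically optimal strategies carry terms polynomial in $K$ \cite{DKM19}. Two questions remain. How many samples are needed at a given risk? And which property of the graph decides this number?

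The closest work on these questions is that of Thaker et al.\ \cite{TMRD22}. They bound the sample complexity through the largest effective resistance from each arm within a cluster. Their bound has a factor $\log K$ and is shown to be nearly optimal for a particular class of problems. Experimental design for kernel bandits \cite{CKJ21} also pays a factor $\log K$. Without a graph, the picture is much more precise: bounds with only an iterated logarithm go back to \cite{KKS13}, and the gap-entropy conjecture was recently proved \cite{AKL26,YZZ26}. For regret minimization, spectral bandits have been analyzed through an effective dimension \cite{VMKK14}, with a lower bound for specific graphs \cite{KMKAV20}. Ma and Scarlett \cite{MS26} recently proved a lower bound for general kernels that is tight up to logarithmic factors.

Our approach has two further precedents. Covers in the resistance metric were used by Herbster \cite{H08} to bound mistakes in online graph labelling. Sums of packing numbers of near-optimal layers are the standard complexity measure in Lipschitz optimization \cite{KSU08,BCG21}; see also \cite{Z26}. Signals in $\cM_R$ are Lipschitz for the square root of the resistance, but $\cM_R$ is far smaller than this Lipschitz class, so the Lipschitz lower bounds do not apply to it.

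\subsection{Our Contributions}

Let $\Dm$ be the gap between the two largest means, and let
\[
\Lambda\triangleq\log(1/\delta)+\log\log(16/\Dm).
\]

\paragraph{Contribution 1:} a $\delta$-correct strategy that satisfies, on every graph and at every risk,
\begin{equation}\label{eq:headline}
\E_\bmu[\tau]\le C_\eta\,T^*_{(2+\eta)R}(\bmu)\,\Lambda
\end{equation}
(Theorem~\ref{thm:main}). Since $T^*_R(t\bmu)=t^{-2}T^*_{R/t^2}(\bmu)$, it can be read as follows. Up to a constant and the iterated logarithm, the strategy needs no more samples on $\bmu$ than \emph{every} $\delta$-correct strategy needs on $0.7\,\bmu$.

\paragraph{Contribution 2:} a proof that the form of \eqref{eq:headline} is optimal (Theorem~\ref{thm:sharp}). With any factor below $2$, the bound fails by a factor of order $K$. The iterated logarithm cannot be moved to an additive term, in contrast with the unconstrained case.

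\paragraph{Contribution 3:} an explicit description of the complexity by packings in the resistance metric. It holds for each instance (Theorem~\ref{thm:lower} and Corollary~\ref{cor:formula}) and in the worst case, where it gives the minimax regret on every graph with no logarithmic loss (Theorem~\ref{thm:minimax}).

\subsection{Assumptions}

Throughout, $K\ge2$, $\delta\in(0,1/4]$ and $\eta\in(0,1]$. The graph is connected, and its weights may be arbitrarily small. Outside Section~\ref{sec:minimax}, the best arm $a^*$ is unique. We write $\mu_*$ for its mean and $\Delta_a\triangleq\mu_*-\mu_a$ for the gaps. Upper bounds on $\E_\bmu[\tau]$, including \eqref{eq:headline}, are stated under the usual normalization that all gaps are at most $1$. Correctness holds without it.

The letters $c,C$ denote positive universal constants. The symbol $C_\eta$ denotes a constant that depends only on $\eta$ and is polynomial in $1/\eta$. These constants are large, and we make no attempt to optimize them.

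\subsection{Paper Structure}

Section~\ref{sec:complexity} defines the resistance complexity and proves that it bounds the characteristic time from below. Section~\ref{sec:selection} builds the procedure that selects the arms to be pulled. Section~\ref{sec:algo} assembles the strategy and proves the main theorem, and Section~\ref{sec:sharp} shows its optimality. Section~\ref{sec:minimax} treats the minimax problems.

\section{Sample Complexity}\label{sec:complexity}

Let $\kl$ be the Bernoulli divergence and $N_a$ the number of pulls of arm $a$. For any strategy and any event $E$ determined at time $\tau$, the change-of-measure inequality \cite[Lemma 1]{KCG16} reads
\begin{equation}\label{eq:com}
\sum_{a}\E_\bmu[N_a]\,\frac{(\mu_a-\lambda_a)^2}{2}\ \ge\ \kl\big(\P_\bmu(E),\P_\blambda(E)\big).
\end{equation}
It leads to the following known bound.

\begin{proposition}[\cite{GK16,KG20}]\label{prop:lb}
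Let $\Alt_R(\bmu)\triangleq\{\blambda\in\cM_R:\lambda_a\ge\lambda_{a^*}\text{ for some }a\ne a^*\}$. Every $\delta$-correct strategy satisfies $\E_\bmu[\tau]\ge T^*_R(\bmu)\,\kl(\delta,1-\delta)$ for $\bmu\in\cM_R$, where
\[
T_R^*(\bmu)^{-1}\triangleq\sup_{\bomega}\ \inf_{\blambda\in\Alt_R(\bmu)}\ \sum_a\omega_a\frac{(\mu_a-\lambda_a)^2}{2}
\]
and $\bomega$ ranges over the probability vectors on $[K]$.
\end{proposition}

We compare $T^*_R$ with a geometric quantity. Let $r(a,b)\triangleq(e_a-e_b)\transpose\cL^+(e_a-e_b)$ be the effective resistance, where $\cL^+$ is the pseudo-inverse of $\cL$. For $\rho>0$, call a set $Y$ of suboptimal arms \emph{$\rho$-separated} if
\[
\rho\,r(a,b)\ge2\min(\Delta_a,\Delta_b)^2\qquad\text{for all distinct }a,b\in Y .
\]
The \emph{resistance complexity} of $\bmu$ is
\[
H_\rho(\bmu)\triangleq\max\Big\{\sum_{a\in Y}\Delta_a^{-2}\ :\ Y\text{ is $\rho$-separated}\Big\}.
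\]
Both $T^*_\rho$ and $H_\rho$ are nondecreasing in $\rho$. As $\rho$ grows, $H_\rho$ goes from $\Dm^{-2}$ to the classical sum $\sum_{a\ne a^*}\Delta_a^{-2}$.

\begin{theorem}\label{thm:lower}
For every $\rho>0$ and $R'\ge(1+\eta)(\rho+S_G(\bmu))$,
\[
T^*_{R'}(\bmu)\ \ge\ \frac{\eta^2}{24}\,H_\rho(\bmu).
\]
\end{theorem}

\begin{remark}
Separation only says that two arms can be pulled apart at a small cost in energy. The lower bound needs to raise one arm while holding all the other arms of $Y$ in place. A random spanning tree will show that, on average, this is affordable too.
\end{remark}

\subsection{Electrical Point of View}

Write $\langle f,g\rangle_\cL\triangleq f\transpose\cL g$. For a nonempty set $Z\subseteq[K]$ and $z\in Z$, let $h^Z_z(x)$ be the probability that the weighted random walk started at $x$ first enters $Z$ at $z$. The harmonic extension of $f$ from $Z$ is $f^Z\triangleq\sum_{z\in Z}f_zh_z^Z$. We use three classical facts \cite{LP16,DB13}.

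\begin{itemize}
\item[(F1)] The functions $h_z^Z$ are nonnegative and sum to $1$. The function $f^Z$ agrees with $f$ on $Z$, and $\langle f^Z,g\rangle_\cL=0$ whenever $g$ vanishes on $Z$. In particular, $S_G(f^Z)\le S_G(f)$.
\item[(F2)] (Kron reduction.) There are weights $c_{a,b}\ge0$ on the pairs of $Z$ such that
$\langle f^Z,g^Z\rangle_\cL=\sum_{\{a,b\}\subseteq Z}c_{a,b}(f_a-f_b)(g_a-g_b)$ for all $f,g$. The network $(Z,c)$ is connected, and its effective resistances are the $r(a,b)$.
\item[(F3)] (Kirchhoff.) There is a random spanning tree of $(Z,c)$ that contains each pair $\{a,b\}$ with probability $c_{a,b}\,r(a,b)$. These numbers therefore sum to $|Z|-1$, which is Foster's identity.
\end{itemize}

We also use the standard Euclidean picture of the resistance. Let $v_x\triangleq\sqrt R\,(\cL^+)^{1/2}e_x$ and $u\triangleq\cL^{1/2}\bmu/\sqrt R$. For $\bmu\in\cM_R$,
\begin{equation}\label{eq:embed}
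\|v_a-v_b\|^2=R\,r(a,b),\qquad \mu_a-\mu_b=\langle u,v_a-v_b\rangle,\qquad\|u\|\le1 .
\end{equation}
Let $d(x,Z)$ be the distance from $v_x$ to the affine hull of $\{v_z:z\in Z\}$, with $d(x,\emptyset)\triangleq\infty$. The projection of $v_x$ on this hull is $\pi_Z(x)\triangleq\sum_zh^Z_z(x)v_z$. Indeed, for $a,b\in Z$ the function $f=\cL^+(e_a-e_b)$ is harmonic outside $Z$, so that $\langle v_x-\pi_Z(x),v_a-v_b\rangle=R(f_x-f_x^Z)=0$. Consequently,
\begin{equation}\label{eq:interp}
\mu_x-\mu^Z_x=\langle u,v_x-\pi_Z(x)\rangle\qquad\text{and}\qquad|\mu_x-\mu_x^Z|\le d(x,Z).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $S=S_G(\bmu)$, $H=H_\rho(\bmu)$ and $\alpha=\eta/4$.

\paragraph{Step 1: small complexity.} Truncating $\bmu$ at the level $\mu_*-\Dm$ does not increase its energy. It produces an element of $\Alt_{R'}(\bmu)$ that differs from $\bmu$ only at $a^*$, by $\Dm$. Hence $T^*_{R'}(\bmu)\ge2/\Dm^2$, which proves the theorem if $H\Dm^2\le3/\alpha^2$. From now on we assume $H\Dm^2>3/\alpha^2$.

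\paragraph{Step 2: many smooth alternatives.} Let $Y$ attain $H$, let $Z=Y\cup\{a^*\}$, and write $h_a=h_a^Z$. For $a\in Y$, define
\[
\blambda^a\triangleq\bmu+\Delta_ah_a .
\]
This signal takes the value $\mu_*$ at both $a$ and $a^*$. By (F1) and (F2), $\langle\bmu,h_a\rangle_\cL=\sum_{b}c_{a,b}(\Delta_b-\Delta_a)$ and $S_G(h_a)=\sum_bc_{a,b}$, where $b$ ranges over $Z\setminus\{a\}$. Therefore
\begin{equation}\label{eq:energy}
\sum_{a\in Y}\frac{S_G(\blambda^a)-S}{\Delta_a^2}
=\sum_{a\in Y}\sum_{b}c_{a,b}\Big(\frac{2\Delta_b}{\Delta_a}-1\Big)
\le\sum_{\{a,b\}\subseteq Y}2c_{a,b}\Big(1+\frac{(\Delta_a-\Delta_b)^2}{\Delta_a\Delta_b}\Big),
\end{equation}
where we dropped the nonpositive terms with $b=a^*$. If $a,b\in Y$ and $\Delta_a\ge\Delta_b$, separation gives
\[
2\Delta_a^2\le2(1+\alpha)\Delta_b^2+2(1+\tfrac1\alpha)(\Delta_a-\Delta_b)^2\le(1+\alpha)\rho\,r(a,b)+2(1+\tfrac1\alpha)(\Delta_a-\Delta_b)^2 .
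\]
The right-hand side of \eqref{eq:energy} is thus at most
\[
(1+\alpha)\rho\sum_{\{a,b\}\subseteq Y}\frac{c_{a,b}\,r(a,b)}{\max(\Delta_a,\Delta_b)^2}
\ +\ \frac{4+2/\alpha}{\Dm^2}\sum_{\{a,b\}\subseteq Y}c_{a,b}(\Delta_a-\Delta_b)^2 .
\]
The second sum is at most $S_G(\bmu^Z)\le S$. By (F3), the first sum is the expected total of $\max(\Delta_a,\Delta_b)^{-2}$ over the tree edges that lie inside $Y$. Root the tree at $a^*$ and charge each edge to its endpoint farther from the root. Each $a\in Y$ is charged at most once, and at most $\Delta_a^{-2}$. The first sum is therefore at most $H$. Since $4+2/\alpha\le3/\alpha$, we obtain
\[
\sum_{a\in Y}\frac{\Delta_a^{-2}}{H}\,S_G(\blambda^a)\le S+(1+\alpha)\rho+\frac{3S}{\alpha H\Dm^2}\le(1+\alpha)(\rho+S).
\]
By Markov's inequality, the set $Y'=\{a\in Y:S_G(\blambda^a)\le R'\}$ satisfies
\[
\sum_{a\in Y'}\Delta_a^{-2}\ge\Big(1-\frac{1+\eta/4}{1+\eta}\Big)H\ge\frac{3\eta}{8}H .
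\]

\paragraph{Step 3: no allocation tests them all.} For every probability vector $\bomega$, (F1) gives
\[
\sum_{a\in Y'}\Delta_a^{-2}\sum_x\omega_x\frac{(\mu_x-\lambda^a_x)^2}{2}=\frac12\sum_x\omega_x\sum_{a\in Y'}h_a(x)^2\le\frac12 .
\]
So some $\blambda^a\in\Alt_{R'}(\bmu)$ has $\bomega$-weighted divergence at most $4/(3\eta H)$. Hence $T^*_{R'}(\bmu)\ge3\eta H/4$. \qed

\subsection{Value of the Spectral Constraint}

The quantity $H_\rho$ shows what the graph saves. Let $\xi_2$ and $\xi_K$ be the smallest and largest nonzero eigenvalues of $\cL$, so that $2/\xi_K\le r(a,b)\le2/\xi_2$ for $a\ne b$. The suboptimal arms with $\Delta_a^2\le\rho/\xi_K$ form a $\rho$-separated set, and a $\rho$-separated set contains at most one arm with $\Delta_a^2>\rho/\xi_2$. Thus
\[
\sum_{a:\ 0<\Delta_a^2\le\rho/\xi_K}\Delta_a^{-2}\ \le\ H_\rho(\bmu)\ \le\ \Dm^{-2}+\sum_{a:\ 0<\Delta_a^2\le\rho/\xi_2}\Delta_a^{-2}.
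\]
On a $k$-regular expander, the constraint removes the arms whose gap is well above $\sqrt{\rho/k}$ and gives no help with those well below. On a tree, $r$ is the path metric with edge lengths $1/w_{a,b}$, and the arms with gap about $\Delta$ are counted once per ball of radius about $\Delta^2/\rho$.

\section{Arm Selection Procedure}\label{sec:selection}

In this section and the next, $\bmu\in\cM_R$ and $H\triangleq H_{(1+\eta)R}(\bmu)$. The number $\alpha$ is now the largest power of $2$ not exceeding $\eta/32$, and $q\triangleq2^{-\alpha^2/2}$. These choices ensure
\begin{equation}\label{eq:alpha}
\frac{(1+6\alpha)^2}{1-\alpha}\le1+\eta,\qquad1-q^2\le\alpha^2,\qquad1+5\alpha\le(1+6\alpha)q .
\end{equation}

\subsection{Covers and Chains}

A set $Z$ \emph{$s$-covers} a set $A$ if $d(x,Z)\le s$ for all $x\in A$. By \eqref{eq:interp}, the means on $Z$ then determine the means on $A$ up to $s$. Building a cover greedily produces an \emph{$s$-chain}: a sequence $x_1,\dots,x_m$ with $d(x_t,\{x_1,\dots,x_{t-1}\})\ge s$ for all $t$. Subsequences of $s$-chains are $s$-chains.

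The arms of an $s$-chain obviously satisfy $R\,r(a,b)\ge s^2$. The next lemma gains the factor $2$ that appears in the definition of separation.

\begin{lemma}\label{lem:thin}
Let $\kappa\in(0,1/2]$. Every $s$-chain of length $m$ contains at least $\kappa^2m$ arms that satisfy $R\,r(a,b)\ge2(1-\kappa)s^2$ pairwise.
\end{lemma}

\begin{proof}
Let $y_t=v_{x_t}-v_{x_1}$. Gram--Schmidt orthogonalization gives orthonormal vectors $f_2,\dots,f_m$ such that $y_t\in\mathrm{span}(f_2,\dots,f_t)$ and $\langle y_t,f_t\rangle\ge s$ for $t\ge2$. Call $i<t$ \emph{close} if $\|y_t-y_i\|^2<2(1-\kappa)s^2$. If $2\le i<t$ are close, then
\[
s^2+\langle y_i-y_t,f_i\rangle^2\le\|y_t-y_i\|^2<s^2+(1-\kappa)^2s^2,
\]
so that $\langle y_t,f_i\rangle\ge\kappa s$. Suppose that $t$ has close predecessors $i_1<\dots<i_k$. The vector $y_{i_1}$ is orthogonal to $f_{i_2},\dots,f_{i_k}$ and to $f_t$, hence
\[
s^2+(k-1)\kappa^2s^2\le\|y_t-y_{i_1}\|^2<2(1-\kappa)s^2 .
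\]
This gives $k+1\le\kappa^{-2}$. Greedy colouring in the order of the chain therefore uses at most $\kappa^{-2}$ colours to give close indices different colours. The largest colour class has the required property.
\end{proof}

Let $\chi(s)$ be the largest length of an $s$-chain whose arms all have gap at most $(1+6\alpha)s$.

\begin{lemma}\label{lem:sum}
Let $\mathcal S$ be a finite geometric progression with ratio $1/2$ and smallest term $\underline s>0$. Then
\[
\sum_{s\in\mathcal S}\frac{\chi(s)}{s^2}\le\frac1{\alpha^2}\Big(64H+\frac{2}{\underline s^2}\Big).
\]
\end{lemma}

\begin{proof}
In this proof, separated means $(1+\eta)R$-separated. Let $P_l$ be the largest size of a separated subset of the layer $\{a:2^{l-1}<\Delta_a\le2^l\}$. If the layer of $a$ is at least three above the layer of $b$, then $\Delta_a\ge4\Delta_b$, and \eqref{eq:embed} gives $R\,r(a,b)\ge(\Delta_a-\Delta_b)^2\ge2\Delta_b^2$. So separated subsets of layers that are congruent modulo $3$ have a separated union, and $\sum_lP_l4^{-l}\le3H$.

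Apply Lemma~\ref{lem:thin} with $\kappa=\alpha$ to a chain attaining $\chi(s)$, and remove $a^*$. By \eqref{eq:alpha}, what remains is separated, and its gaps are at most $2s$. Thus $\alpha^2\chi(s)\le1+\sum_{l:\,2^{l-2}<s}P_l$. Divide by $s^2$ and sum over $s$, using $\sum_{s\in\mathcal S,\,s\ge t}s^{-2}\le\frac43t^{-2}$.
\end{proof}

\subsection{Pruning without a Union Bound}

The basic step of the strategy samples a cover $Z$ of a set $A$, discards the arms that cannot reach a threshold $\theta$, and covers the remaining arms at a new radius. We cannot afford to make all the estimates accurate at once, since this would cost a factor $\log|Z|$. Yet a single overestimated arm may cause arbitrarily many arms to enter the new cover. The remedy is that each new arm pays for one more block of samples, shared among the arms whose estimates led to its selection.

Algorithm~\ref{alg:prune} depends on $\theta$, on an accuracy $\gamma\le1$ and on a risk $\beta\le1/2$. A \emph{block} consists of
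\begin{equation}\label{eq:block}
n\triangleq\big\lceil8(\alpha\gamma)^{-2}\log(2/\beta)\big\rceil
\end{equation}
pulls. Let $\hat\mu_z$ be the current mean of the samples of $z$ drawn during the call. An arm $x\in A$ is currently \emph{plausible} if
\[
\sum_{z\in Z}h_z^Z(x)\,\hat\mu_z\ \ge\ \theta-(1+2\alpha)s .
\]

\begin{algorithm}[ht]
\caption{$\Prune(A,Z,s;Z',s')$}\label{alg:prune}
\begin{algorithmic}[1]
\STATE For each $z\in Z$, set $\ell_z\leftarrow0$ and draw one block from $z$
\WHILE{some plausible $x\in A$ has $d(x,Z')>s'$}
\STATE Add the first such $x$ to $Z'$
\STATE For each $z\in Z$, set $\ell_z\leftarrow\ell_z+h_z^Z(x)$ and pull $z$ until it has $1+\lfloor\ell_z\rfloor$ blocks
\ENDWHILE
\STATE Return $(A',Z')$, where $A'$ is the set of plausible arms
\end{algorithmic}
\end{algorithm}

For the analysis, an arm $x$ added to $Z'$ is called \emph{spurious} if $\mu_x^Z<\theta-(1+3\alpha)s$.

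\begin{lemma}\label{lem:prune}
Suppose that $Z$ $s$-covers $A$ and that $s\ge\gamma$. Conditionally on the past, the following hold.
\begin{itemize}
\item[(a)] The returned set $Z'$ $s'$-covers $A'$. The number of blocks drawn is at most $|Z|$ plus the number of added arms.
\item[(b)] If $a^*\in A$ and $\theta-\mu_*\le\alpha s$, then $a^*\in A'$ with probability at least $1-\beta$.
\item[(c)] The expected number of spurious arms is at most $2\beta|Z|$.
\item[(d)] Suppose that $\theta\ge\mu_*$ and that the input $(Z',s')$ is either $(\emptyset,4s)$ or $(Z,qs)$. Then the added arms that are not spurious have gap at most $3s$, and there are at most $\chi(s')+\alpha^{-2}$ of them.
\end{itemize}
\end{lemma}

\begin{proof}
If $Z$ is empty then so is $A$, and there is nothing to prove. Part (a) holds because each arm is added at most once and each addition increases $\sum_z\ell_z$ by $1$.

For (b) and (c), imagine an infinite sequence of fresh blocks for each $z$. Let $\hat\mu_z(k)$ be the mean of the first $k$ blocks, and put
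\[
U_z(k)=\Big(\frac{2|\hat\mu_z(k)-\mu_z|}{\alpha\gamma}-1\Big)_+,\qquad U_z=\sum_{k\ge1}U_z(k).
\]
With $L=\log(2/\beta)\ge1$, the Gaussian tail bound gives $\E[U_z(k)]\le\int_1^\infty2e^{-kLy^2}dy\le e^{-kL}$. Hence $\E[U_z]\le\beta$. Let $k_z$ be the current number of blocks of $z$. Since $s\ge\gamma$, at any time and for any $x$,
\begin{equation}\label{eq:dev}
\Big|\sum_zh_z^Z(x)\hat\mu_z-\mu_x^Z\Big|>\alpha s\quad\Longrightarrow\quad\sum_zh_z^Z(x)\,U_z(k_z)>1 .
\end{equation}

Under the hypotheses of (b), \eqref{eq:interp} gives $\mu^Z_{a^*}\ge\theta-(1+\alpha)s$. If $a^*\notin A'$, then \eqref{eq:dev} yields $\sum_zh^Z_z(a^*)U_z>1$. The weights are fixed before the call, so Markov's inequality bounds the probability of this event by $\beta$.

A spurious arm satisfies the premise of \eqref{eq:dev} at the moment it is added. The additions made while $k_z=k$ all start from a value $\ell_z\in[k-1,k)$, so their weights $h^Z_z(x)$ total at most $2$. Summing the conclusion of \eqref{eq:dev} over the spurious arms bounds their number by $2\sum_zU_z$. This proves (c).

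For (d), an added arm that is not spurious has $\mu_x\ge\mu_x^Z-s\ge\mu_*-(2+3\alpha)s$, so its gap is at most $3s$. The added arms form an $s'$-chain, which settles the case $s'=4s$.

Consider now the input $(Z,qs)$. For an added arm $x$, let $Z_x\supseteq Z$ be the set $Z'$ just before its addition, and let $y_x=v_x-\pi_{Z_x}(x)$. The vectors $y_x$ are successive Gram--Schmidt residuals, so they are pairwise orthogonal, and $qs<\|y_x\|\le s$. By Bessel's inequality, all but at most $\alpha^{-2}$ of them satisfy $|\langle u,y_x\rangle|\le\alpha s$. Moreover,
\[
\|\pi_{Z_x}(x)-\pi_Z(x)\|^2=d(x,Z)^2-\|y_x\|^2\le(1-q^2)s^2\le\alpha^2s^2 .
\]
By \eqref{eq:interp}, all but $\alpha^{-2}$ added arms thus satisfy $\mu_x\ge\mu_x^Z-2\alpha s$. Those among them that are not spurious have gap at most $(1+5\alpha)s\le(1+6\alpha)s'$. They form an $s'$-chain, so there are at most $\chi(s')$ of them.
\end{proof}

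\section{Spectral BAI Algorithm}\label{sec:algo}

We can now state the main result. It implies \eqref{eq:headline} because $S_G(\bmu)\le R$.

\begin{theorem}\label{thm:main}
There is a $\delta$-correct strategy, depending only on $(G,R,\eta,\delta)$, such that for every $\bmu\in\cM_R$ with gaps at most $1$,
\[
\E_\bmu[\tau]\ \le\ C_\eta\,\min\Big\{H_{(1+\eta)R}(\bmu),\ T^*_{R+S_G(\bmu)+\eta R}(\bmu)\Big\}\,\Big(\log\frac1\delta+\log\log\frac{16}{\Dm}\Big).
\]
The number of arithmetic operations per pull is polynomial in $K$ and $1/\eta$.
\end{theorem}

We need one known subroutine. Running Median Elimination \cite{EMM06} on a set $Z$ and then sampling the selected arm gives a procedure $\Max(Z,\gamma,\beta)$ with the following guarantee, for $\gamma\le1$ and $\beta\le1/2$. It uses at most $C|Z|\gamma^{-2}\log(1/\beta)$ pulls, and with probability at least $1-\beta$ it returns a number within $\gamma$ of $\max_{z\in Z}\mu_z$. The analysis in \cite{EMM06} uses only sub-Gaussian tail bounds. We set $\Max(\emptyset,\gamma,\beta)=-\infty$.

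\paragraph{Sampling rule.} A run of \Sweep{} (Algorithm~\ref{alg:main}) maintains a set $A$ of candidates, an $\varepsilon$-cover $Z$ of $A$, and an upper estimate $\theta$ of $\mu_*$. Each \emph{phase} halves $\varepsilon$ and consists of \emph{sweeps}. A sweep rebuilds the cover at radius $4\varepsilon$ and refines it slowly. It ends by either confirming that $\theta$ is close to $\mu_*$ or lowering $\theta$. The parameters are
\[
J_0\triangleq\frac6{\alpha^2},\qquad J\triangleq\frac2{\alpha^2}\log_2\frac{32}\alpha,\qquad D\triangleq\frac8\alpha(J+1),\qquad\beta_i\triangleq\frac{\delta}{200D^2(i+1)^2}.
\]
The radii $s_j=4\varepsilon q^j$ then satisfy $s_{J_0}=\varepsilon/2$ and $s_J=\alpha\varepsilon/8$. A phase makes at most $D$ calls to \Prune{} and at most $D$ calls to \Max.

\begin{algorithm}[ht]
\caption{One run of \Sweep{} with risk $\delta$}\label{alg:main}
\begin{algorithmic}[1]
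\STATE Starting from $Z=\emptyset$, add arms $x$ with $d(x,Z)>1$ one at a time until none is left
\STATE $A\leftarrow[K]$,\quad $\varepsilon\leftarrow4/\alpha$,\quad $\theta\leftarrow\Max(Z,1,\beta_0)+2$
\FOR{phase $i=0,1,2,\dots$}
\STATE $\gamma\leftarrow\alpha\varepsilon/8$,\quad $\beta\leftarrow\beta_i$,\quad $s_j\leftarrow4\varepsilon q^j$ for $0\le j\le J$
\REPEAT
\STATE Give up if $8/\alpha$ sweeps of this phase have been rejected
\STATE $(A_0,Z_0)\leftarrow\Prune(A,Z,\varepsilon;\emptyset,s_0)$
\STATE $(A_j,Z_j)\leftarrow\Prune(A_{j-1},Z_{j-1},s_{j-1};Z_{j-1},s_j)$ for $j=1,\dots,J$
\STATE If $\Max(Z_J,\gamma,\beta)\ge\theta-3\gamma$, accept the sweep; otherwise reject it and set $\theta\leftarrow\theta-\alpha\gamma$
\UNTIL{the sweep is accepted}
\STATE $(A,Z)\leftarrow(A_{J_0},Z_{J_0})$,\quad $\varepsilon\leftarrow\varepsilon/2$
\STATE If $|A|\le1$, stop and recommend the arm in $A$ (any arm if $A=\emptyset$)
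\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Stopping rule.} A single run may be very long on an event of small probability. To control the expectation, we use the parallel simulation device of \cite{CL15}. We execute independent runs $k=1,2,\dots$ with risks $\delta2^{-k}$. Run $k$ receives the time steps that are odd multiples of $2^{k-1}$, and a run that has given up pulls an arbitrary arm. The strategy stops with the first run that stops, and follows its recommendation.

\subsection{Analysis of One Run}

By Lemma~\ref{lem:prune}(a), every call to \Prune{} receives a valid cover. Say that such a call \emph{fails} if the hypotheses of Lemma~\ref{lem:prune}(b) hold and $a^*\notin A'$. Say that a call to \Max{} fails if its error exceeds the prescribed accuracy. The probability that some call fails is at most $\beta_0+\sum_i2D\beta_i\le\delta/16$.

\begin{lemma}\label{lem:invariant}
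As long as no call has failed, $\theta\ge\mu_*$, the run does not give up, and $a^*\in A$.
\end{lemma}

\begin{proof}
We show by induction that, in addition, each phase starts with $\theta-\mu_*\le\alpha\varepsilon=8\gamma$. By \eqref{eq:interp} and (F1), any set that $s$-covers $\{a^*\}$ contains an arm with mean at least $\mu_*-s$. The initial threshold therefore lies in $[\mu_*,\mu_*+3]$, while initially $\alpha\varepsilon=4$.

Consider a sweep with $\theta-\mu_*\le\alpha\gamma$. All its radii are at least $\gamma$, so $a^*\in A_J$. The set $Z_J$ $\gamma$-covers $A_J$, so \Max{} returns at least $\mu_*-2\gamma\ge\theta-3\gamma$ and the sweep is accepted. A rejection thus implies $\theta-\mu_*>\alpha\gamma$, and the lowered threshold still exceeds $\mu_*$. It follows that fewer than $8/\alpha$ sweeps are rejected.

When a sweep is accepted, $\theta-\mu_*\le4\gamma=\alpha\varepsilon/2$, which is the bound required for the next phase. The calls that produced $A_{J_0}$ all had $s\ge\varepsilon/2$, and hence $\theta-\mu_*\le\alpha s$. As none of them failed, $a^*\in A_{J_0}$.
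\end{proof}

\begin{lemma}\label{lem:cost}
Halt the run at the end of its first failed call, if there is one. The expected number of pulls of the halted run is finite. If the gaps are at most $1$, it is at most $C_\eta H\Lambda$.
\end{lemma}

\begin{proof}
Let $\varepsilon_i$ and $n_i$ be the radius and the block size of phase $i$. Let $\zeta_i$ be the size of $Z$ at the start of this phase, $X_i$ the number of additions made by \Prune{} during it, and $F_i$ the number of spurious ones. All three are bounded, and they are set to $0$ if the halted run does not reach phase $i$. If it does, then $\zeta_i\ge1$. Put $m_i=\E[\zeta_i]$.

Every set that is sampled in phase $i$ has at most $\zeta_i+X_i$ elements. By Lemma~\ref{lem:prune}(a) and (c), the phase uses at most $CDn_i(\zeta_i+X_i)$ pulls, and
\begin{equation}\label{eq:spurious}
\E[F_i]\le2\beta_iD\,(m_i+\E[X_i])\le\frac{m_i+\E[X_i]}{100D}.
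\end{equation}
By Lemma~\ref{lem:invariant}, part (d) of Lemma~\ref{lem:prune} applies to every call of the halted run. We distinguish two kinds of phases.

\emph{Early phases: $12\varepsilon_i\ge\Dm$.} Here $X_i\le F_i+\Gamma_i$, where
\[
\Gamma_i\triangleq\frac8\alpha\sum_{j=0}^J\big(\chi(4\varepsilon_iq^j)+\alpha^{-2}\big).
\]
Since $\zeta_{i+1}\le X_i$, inequality \eqref{eq:spurious} gives $m_{i+1}\le\E[X_i]\le2\Gamma_i+m_i/16$.

\emph{Late phases: $12\varepsilon_i<\Dm$.} Put $\Gamma_i\triangleq0$. All radii are at most $4\varepsilon_i$, so every added arm other than $a^*$ is spurious. The arm $a^*$ is added at most once per sweep, hence $X_i\le F_i+D\zeta_i$. With \eqref{eq:spurious}, this gives $\E[F_i]\le m_i/32$.

If the run reaches phase $i+1$, the new set $A$ contains a suboptimal arm $x$. By \eqref{eq:interp}, $d(x,\{a^*\})\ge\Dm>\varepsilon_{i+1}$, so the new cover contains an arm other than $a^*$. All its arms other than $a^*$ are spurious. Therefore $\zeta_{i+1}\le2F_i$ and $m_{i+1}\le m_i/16$.

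In both cases,
\[
m_{i+1}\le2\Gamma_i+m_i/16\qquad\text{and}\qquad\E[X_i]\le2\Gamma_i+2Dm_i .
\]
By \eqref{eq:block}, $n_{i+1}\le8n_i$. Thus $n_{i+1}m_{i+1}\le16n_i\Gamma_i+n_im_i/2$, and $\sum_in_im_i\le2n_0m_0+32\sum_in_i\Gamma_i$. Including the initial call to \Max, the expected number of pulls is at most
\begin{equation}\label{eq:total}
CD^2\Big(n_0m_0+\sum_{i\text{ early}}n_i\Gamma_i\Big),
\end{equation}
which is finite.

Suppose now that the gaps are at most $1$, so that $H\ge\Dm^{-2}\ge1$. The initial cover is a $1$-chain. Lemma~\ref{lem:sum} then gives $m_0\le\chi(1)\le C_\eta H$. An early phase has $i\le\log_2(48/(\alpha\Dm))$, hence $n_i\le C_\eta\varepsilon_i^{-2}\Lambda$. For each fixed $j$, the radii $s=4\varepsilon_iq^j$ of the early phases form a geometric progression with ratio $1/2$. They satisfy $s\ge\alpha\Dm/96$ and $\varepsilon_i^{-2}\le16s^{-2}$. Applying Lemma~\ref{lem:sum} to each of these $J+1$ progressions bounds \eqref{eq:total} by $C_\eta H\Lambda$.
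\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:invariant}, a wrong recommendation requires a failed call in some run. This has probability at most $\sum_k\delta2^{-k}/16\le\delta$.

Let $Q_k$ be the expected number of pulls of run $k$ when it is halted as in Lemma~\ref{lem:cost}. With probability at least $7/8$, no call of this run fails and the halted run uses at most $16Q_k$ pulls. On this event, run $k$ stops by time $16\cdot2^kQ_k$. The runs are independent, so $\tau$ is almost surely finite and
\[
\E_\bmu[\tau]\le\sum_{k\ge1}8^{-(k-1)}\cdot16\cdot2^kQ_k .
\]
If the gaps are at most $1$, then $Q_k\le C_\eta H(\Lambda+k)$, and therefore $\E_\bmu[\tau]\le C_\eta H_{(1+\eta)R}(\bmu)\Lambda$.

To obtain both bounds of the theorem, use this strategy with $\eta/6$ in place of $\eta$. The first bound follows from the monotonicity of $H_\rho$. The second follows from Theorem~\ref{thm:lower}, because
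\[
(1+\eta/6)\big((1+\eta/6)R+S_G(\bmu)\big)\le R+S_G(\bmu)+\eta R .
\]
Finally, $h^Z_z$ and $d(\cdot,Z)$ are obtained by solving linear systems of size at most $K$, and a call to \Prune{} adds at most $K$ arms. This gives the claim on computation. \qed

\medskip
As a by-product, we obtain the converse of Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:formula}
Every $\bmu\in\cM_R$ satisfies $T^*_R(\bmu)\le C_\eta H_{(1+\eta)R}(\bmu)$. In particular, if $S_G(\bmu)\le R/2$, then
\[
c\,H_{R/4}(\bmu)\ \le\ T^*_R(\bmu)\ \le\ C\,H_{2R}(\bmu).
\]
\end{corollary}

\begin{proof}
Replacing $(\bmu,R)$ by $(t\bmu,t^2R)$ multiplies both sides of the first inequality by $t^{-2}$, so we may assume that the gaps are at most $1$. Combine Proposition~\ref{prop:lb} with Theorem~\ref{thm:main} and let $\delta\to0$. The lower bound is Theorem~\ref{thm:lower} with $\rho=R/4$ and $\eta=1/3$.
\end{proof}

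\section{Optimality of the Bound}\label{sec:sharp}

Theorem~\ref{thm:main} differs from the lower bound of Proposition~\ref{prop:lb} in two ways beyond the constant. It adds the energy of the signal to the smoothness parameter, and it has an iterated logarithm. A bound that holds on all graphs can avoid neither.

\begin{theorem}\label{thm:sharp}
Fix $R>0$.
\begin{itemize}
\item[(a)] Let $0<S\le R$ and $S\le R'<R+S$. There is a number $M=M(R,S,R')$ with the following property. For every $K\ge4$, there is a weighted star with $K$ vertices on which every $\delta$-correct strategy has an instance $\bmu$ with $S_G(\bmu)=S$, with nonzero gaps in $[1/M,1]$, and with
\[
T^*_{R'}(\bmu)\le M\qquad\text{and}\qquad\E_\bmu[\tau]\ge(K-2)/16 .
\]
\item[(b)] For all integers $m,k\ge2$, there is a weighted tree on which every $\delta$-correct strategy has an instance $\bmu\in\cM_R$ with gaps at most $1$, with $\Dm\le2^{-k}$, and with
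\[
m\le\Dm^2H_{4R}(\bmu)\le3m\qquad\text{and}\qquad\E_\bmu[\tau]\ge c\,H_{4R}(\bmu)\,\Lambda .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) with $S=R$ shows that the factor $2$ in \eqref{eq:headline} is the exact threshold. In part (b), $H_{4R}(\bmu)\ge cT^*_{3R}(\bmu)$ by Corollary~\ref{cor:formula}, and the contributions of the different gap scales decay geometrically. Without a graph, such a profile has bounded gap entropy, and the iterated logarithm multiplies only $\Dm^{-2}$ \cite{AKL26}. Since $m$ is arbitrary, that improvement does not extend to graphs.
\end{remark}

\begin{proof}[Proof of (a)]
The idea is to hide the energy of the signal at one leaf. Once this leaf is known, three arms certify the answer, but it has to be found first.

The star has a centre $o$, a leaf $b$, and $m=K-2$ further leaves $1,\dots,m$. Choose $0<\kappa<\min(S,R/2)$ with $R+S-3\kappa>R'$. Let $w=4R$, and define $g,g',y\in(0,1/2]$ by
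\[
wg^2=R-2\kappa,\qquad wg'^2=R-\kappa,\qquad wy^2=S-\kappa .
\]
The edge $ob$ has weight $\kappa/g^2$, and the other edges have weight $w$. Put $\bmu^0=ge_b$, $\bmu^j=ge_b-ye_j$ and $\blambda^j=ge_b+g'e_j$. Then $\bmu^j$ has energy $S$, best arm $b$ and nonzero gaps in $[g,1]$. The signal $\blambda^j$ has energy $R$ and best arm $j$.

Choose $0<t<\min(g,y)/2$ such that $w(g-2t)^2+w(y-2t)^2>R'$. Suppose that $\blambda\in\Alt_{R'}(\bmu^j)$ is within $t$ of $\bmu^j$ at $o$, $b$ and $j$. Then $\lambda_b>\max(\lambda_o,\lambda_j)$, so another leaf $i$ has $\lambda_i\ge\lambda_b\ge g-t$. The edges $oi$ and $oj$ alone then carry energy larger than $R'$, a contradiction. The uniform allocation on $\{o,b,j\}$ thus gives $T^*_{R'}(\bmu^j)\le6/t^2$, which does not depend on $K$.

Let $n=\lfloor m/4\rfloor$. Under $\bmu^0$, some leaf $j\in[m]$ is pulled during the first $\min(\tau,n)$ steps with probability at most $1/4$. Until $j$ is pulled, the strategy has the same law under $\bmu^0$, $\bmu^j$ and $\blambda^j$. Stopping by time $n$ without pulling $j$ has probability at most $2\delta$, since the recommendation is wrong under $\bmu^j$ or under $\blambda^j$. Hence $\P_{\bmu^j}(\tau>n)\ge3/4-2\delta\ge1/4$ and $\E_{\bmu^j}[\tau]\ge m/16$.
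\end{proof}

\begin{proof}[Proof of (b)]
As in the two-armed bound of \cite{F64}, the risk has to be shared among many scales. On the tree below, each scale involves $m$ new arms.

Take the complete $m$-ary tree of depth $2k$ and give each vertex one extra child, its \emph{decoy}. Let $n=2k+1$ and $g_i=(10n)^{-i}$. The edges between depths $i-1$ and $i$ have weight $R/(5ng_i^2)$. Given a path $p_0,\dots,p_{2k}$ from the root of the $m$-ary tree and an index $j\le2k$, define $\bmu^j$ as follows. It vanishes at the root. It increases by $2g_i$ from $p_{i-1}$ to $p_i$ for $1\le i\le j$, and by $g_{i+1}$ from $p_i$ to its decoy for $0\le i\le j$. It is constant along all other edges. Its energy is $(5j+1)R/(5n)\le R$, its gaps are at most $1$, its best arm is the decoy of $p_j$, and $\Dm=g_{j+1}$.

Let $j<2k$. Split the suboptimal arms of $\bmu^j$ into groups $i=1,\dots,j+1$. For $i\le j$, group $i$ consists of $p_{i-1}$, its decoy, and the subtrees of its remaining children other than $p_i$. Group $j+1$ consists of $p_j$ and the subtrees of its $m$ ordinary children. The gaps in group $i$ are at least $g_i$, and each of its subtrees has resistance diameter at most
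\[
2\sum_{l>i}\frac{5ng_l^2}{R}\le\frac{20ng_{i+1}^2}{R}<\frac{2g_i^2}{4R}.
\]
A $4R$-separated set thus has at most $m+2$ arms in each group, so that $H_{4R}(\bmu^j)\le3m/g_{j+1}^2$. The $m$ ordinary children of $p_j$ are $4R$-separated, so that $H_{4R}(\bmu^j)\ge m/g_{j+1}^2$.

Draw the path uniformly at random, and let $\P_j$ be the joint law of the path and of the strategy run on $\bmu^j$. Let $E_j$ be the event that the decoy of $p_j$ is recommended. The events $E_k,\dots,E_{2k-1}$ are disjoint, and they are errors under $\P_{2k}$. Hence $\P_{2k}(E_j)\le\delta/k$ for some $j\in\{k,\dots,2k-1\}$, whereas $\P_j(E_j)\ge3/4$.

The signals $\bmu^j$ and $\bmu^{2k}$ differ only on the subtree of $p_{j+1}$, and by at most $3g_{j+1}$. Under $\P_j$ and given $p_j$, the strategy is independent of $p_{j+1}$. It therefore pulls this subtree at most $\E_j[\tau]/m$ times in expectation. Averaging \eqref{eq:com} over the path and using the convexity of $\kl$, we get
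\[
\frac{9g_{j+1}^2}{2m}\,\E_j[\tau]\ \ge\ \kl\Big(\frac34,\frac\delta k\Big)\ \ge\ \frac34\log\frac k\delta-\log2\ \ge\ \frac5{12}\log\frac k\delta .
\]
Since $\Dm\ge(10n)^{-2k}$, we have $\Lambda\le C\log(k/\delta)$. The claim follows for at least one path.
\end{proof}

\section{Minimax Sample Complexity and Regret}\label{sec:minimax}

In the worst case over signals, only one scale matters. Let $\Pi(\varepsilon)$ be the largest number of arms that satisfy $R\,r(a,b)\ge2\varepsilon^2$ pairwise.

Let $n^*(\varepsilon,\delta)$ be the infimum of $\sup_{\bmu\in\cM_R}\E_\bmu[\tau]$ over the strategies that, for every $\bmu\in\cM_R$, recommend an arm with gap at most $\varepsilon$ with probability at least $1-\delta$. This is the worst-case version of the problem of \cite{KG21}. For a horizon $T$, the \emph{cumulative regret} is the expected sum of the gaps of the $T$ pulled arms. The \emph{simple regret} is the expected gap of an arm recommended after $T$ pulls.

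\begin{theorem}\label{thm:minimax}
The following hold for every connected weighted graph and every $R>0$.
\begin{itemize}
\item[(a)] For $\varepsilon\in(0,1]$ and $\eta\in(0,1)$,
\[
c\,\eta\,\Pi\big((1+\eta)\varepsilon\big)\ \le\ \frac{\varepsilon^2\,n^*(\varepsilon,\delta)}{\log(1/\delta)}\ \le\ C\eta^{-4}\,\Pi\big((1-\eta)\varepsilon\big),
\]
where the lower bound requires $\Pi((1+\eta)\varepsilon)\ge48/\eta^2$.
\item[(b)] Let $\varepsilon_T\triangleq\sup\{\varepsilon\in(0,1]:\Pi(\varepsilon)\ge1+T\varepsilon^2\}$. Over $\cM_R\cap[0,1]^K$, the minimax simple regret lies in $[c\varepsilon_T,C\varepsilon_T]$, and the minimax cumulative regret lies in $[cT\varepsilon_T,CT\varepsilon_T]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For (a), build a $(1-\eta/2)\varepsilon$-cover of $[K]$ greedily. It contains an arm with gap at most $(1-\eta/2)\varepsilon$. Since $(1-\eta/2)^3\ge(1-\eta)^2$, Lemma~\ref{lem:thin} with $\kappa=\eta/2$ bounds its size by $4\eta^{-2}\Pi((1-\eta)\varepsilon)$. It remains to run Median Elimination on this cover with accuracy $\eta\varepsilon/2$.

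For (b), recommending a uniformly chosen past pull shows that the minimax simple regret is at most $1/T$ times the minimax cumulative regret. It therefore suffices to bound the latter from above and the former from below. We may assume $\varepsilon\triangleq2\varepsilon_T\le1$ for the upper bound, since it is trivial otherwise. Take a maximal set $Y$ with $R\,r(a,b)\ge2\varepsilon^2$ pairwise. Then $|Y|<1+T\varepsilon^2$, and by \eqref{eq:embed} some arm of $Y$ has gap at most $\sqrt2\varepsilon$. If $|Y|=1$, play this arm. Otherwise $|Y|\le2T\varepsilon^2$, and we run MOSS \cite{AB09} on $Y$. Its regret against the best arm of $Y$ is at most $39\sqrt{|Y|T}+|Y|\le CT\varepsilon$ \cite[Theorem 9.1]{LS20}.

\emph{Lower bounds.} Let $Y$ attain $m=\Pi(s)$ for some $s>0$, and write $h_a=h_a^Y$. Foster's identity gives
\[
\sum_{a\in Y}S_G(h_a)=2\sum_{\{a,b\}\subseteq Y}c_{a,b}\le\frac{(m-1)R}{s^2}.
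\]
For $t>0$, the set $Y'=\{a\in Y:th_a\in\cM_R\}$ thus misses at most $(m-1)t^2/s^2$ arms of $Y$. Let $\P_0$ be the law of a strategy under the zero signal, and let $I_a=\frac{t^2}2\sum_x\E_0[N_x]h_a(x)^2$. By (F1),
\begin{equation}\label{eq:info}
\sum_{a\in Y'}I_a\le\frac{t^2}{2}\,\E_0[\tau].
\end{equation}

For (a), take $s=(1+\eta)\varepsilon$ and $t=(1+\eta/2)\varepsilon$, so that $|Y'|\ge\eta m/4$. The correct answers for $th_a$ lie in $O_a=\{x:h_a(x)\ge\eta/3\}$. Each arm belongs to at most $3/\eta$ of these sets. So at most $6/\eta\le\eta m/8$ of them contain the recommendation with $\P_0$-probability above $1/2$. For each of the other $a\in Y'$, inequality \eqref{eq:com} gives $I_a\ge\kl(1/2,1-\delta)\ge c\log(1/\delta)$. There are at least $\eta m/8$ such arms, and \eqref{eq:info} concludes.

For (b), take any $s\in(0,1]$ with $m\ge1+Ts^2$, and let $t=s/8$. The signals $th_a$ take values in $[0,1]$, and $|Y'|\ge\max(2,m/2)$. The sets $O_a=\{x:h_a(x)>1/2\}$ are disjoint. On average over $a\in Y'$, the recommendation therefore lies in $O_a$ with $\P_0$-probability at most $1/2$. By \eqref{eq:info}, the average of $I_a$ is at most $t^2T/m\le1/64$. By \eqref{eq:com} and Pinsker's inequality, there is an $a\in Y'$ such that, under $th_a$, the recommendation misses $O_a$ with probability at least $1/4$. The simple regret on this signal is at least $t/8=s/64$. Taking the supremum over $s$ completes the proof.
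\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKL26} P.~M. Aronow, N.~Kallus and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

\bibitem{AB09} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem{BCG21} F.~Bachoc, T.~Cesari and S.~Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In \emph{NeurIPS}, 2021.

\bibitem{CKJ21} R.~Camilleri, J.~Katz-Samuels and K.~Jamieson. High-dimensional experimental design and kernel bandits. In \emph{ICML}, 2021.

\bibitem{CL15} L.~Chen and J.~Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

\bibitem{DKM19} R.~Degenne, W.~M. Koolen and P.~M\'enard. Non-asymptotic pure exploration by solving games. In \emph{NeurIPS}, 2019.

\bibitem{DB13} F.~D\"orfler and F.~Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Transactions on Circuits and Systems I}, 60(1), 2013.

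\bibitem{EMM06} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem{F64} R.~H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35(1), 1964.

\bibitem{GK16} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

\bibitem{H08} M.~Herbster. Exploiting cluster-structure to predict the labeling of a graph. In \emph{ALT}, 2008.

\bibitem{KKS13} Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem{KCG16} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.

\bibitem{KSU08} R.~Kleinberg, A.~Slivkins and E.~Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.

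\bibitem{KG20} T.~Koc\'ak and A.~Garivier. Best arm identification in spectral bandits. In \emph{IJCAI}, 2020.

\bibitem{KG21} T.~Koc\'ak and A.~Garivier. Epsilon best arm identification in spectral bandits. In \emph{IJCAI}, 2021.

\bibitem{KMKAV20} T.~Koc\'ak, R.~Munos, B.~Kveton, S.~Agrawal and M.~Valko. Spectral bandits. \emph{JMLR}, 21, 2020.

\bibitem{LS20} T.~Lattimore and Cs.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{LP16} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MS26} C.~Ma and J.~Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

\bibitem{SJR17} M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. In \emph{COLT}, 2017.

\bibitem{TMRD22} P.~K. Thaker, M.~Malu, N.~Rao and G.~Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. In \emph{NeurIPS}, 2022.

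\bibitem{VMKK14} M.~Valko, R.~Munos, B.~Kveton and T.~Koc\'ak. Spectral bandits for smooth graph functions. In \emph{ICML}, 2014.

\bibitem{YZZ26} J.~Yao, J.~Zhao and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

\bibitem{Z26} R.~Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

\end{thebibliography}
\end{document}
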